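# Near-Optimal Regret–Violation Tradeoffs for Online Convex Optimization With a Fixed Constraint Matrix and Few Matrix–Vector Products per Slot

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with long-term constraints $Cx+d_t\preceq 0$. The matrix $C$ is fixed, the demands $d_t$ may change arbitrarily as long as each slot is feasible, and regret is measured against the per-slot optima. Virtual-queue methods access $C$ through one product with $C$ and one with $C^{\mathsf T}$ per slot. We determine what can be achieved with $K$ such pairs per slot when all other computation is free. Let the data be normalized, let $V$ bound the total variation of the costs, and let every slot have a feasible point at depth $\rho\in[0,1/4]$ in the action set. For regret budgets $R$ between a constant multiple of $(1+V)\log T$ and $T/10$, the least Euclidean constraint violation that can be guaranteed at all times up to $T$, uniformly in the dimension, is**

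$$1+\min\Big\{\frac{T}{\rho KR},\ \Big(\frac{T}{K^2}\Big)^{1/3}+\frac1K\sqrt{\frac{TV}{R}}\Big\}$$

**up to a factor polylogarithmic in $KT$. The upper bounds involve no condition number, Slater margin or Lagrange multiplier. With $K=1$ and fixed $\rho,\delta>0$, regret $\delta T+V+2$ is compatible with polylogarithmic violation. With $K=1$, a fixed cost and no interior point, the optimal violation at constant regret is $T^{1/3}$ up to a logarithm. The lower bound holds for randomized algorithms, in dimension polynomial in $KT$.**

***Index Terms*—Online convex optimization, long-term constraints, virtual queues, dynamic regret, oracle complexity, data centers.**

## I. Introduction

In online convex optimization (OCO), an agent commits to an action in every time slot and learns the data of that slot afterwards [2]. In resource allocation the data include demands as well as costs. Unserved demand can be carried forward, so the constraints need only hold cumulatively. An algorithm is therefore judged by its regret and its accumulated constraint violation. When the environment changes, the natural benchmark for the regret is the sequence of per-slot optima.

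Without constraints, such dynamic regret has been bounded through the path length of the benchmark [2] and through the total variation $V_f$ of the costs [3]. If each cost is revealed in full, replaying the last minimizer gives regret $\mathcal O(1+V_f)$ [4].

Long-term constraints were proposed in [5] as a way to avoid expensive projections. Chen, Ling and Giannakis [6] treated time-varying constraints and the dynamic benchmark by a saddle point method. Cao, Zhang and Poor [1], whose work is our starting point, adapted the virtual queue of Yu and Neely [7]. Their bounds are sublinear when the costs, the constraints, and the primal and dual optima all vary slowly. Both [1] and [6] apply their methods to data center networks, where the constraint function is $Cx+d_t$ with a fixed matrix $C$.

For such constraints, drift-plus-penalty [8], [9] tolerates arbitrary bounded demands. At regret $\mathcal O(1+V_f+\delta T)$, its violation is $\mathcal O(1/(\delta\sigma))$ if the constraints have Slater margin $\sigma$, and $\mathcal O(\sqrt{T/\delta})$ in general. Additively perturbed constraints are also studied in [10], against static comparators. Later work covers adversarial constraints [11], [12], structured variation [13], and stochastic constraints without Slater's condition [14].

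For the constraints $Cx+d_t$, uncertainty about the future does not force any growth of the violation. An agent that solves the previous slot's problem exactly has regret $\mathcal O(1+V_f)$ and bounded violation, however the demands move (Lemma 1). The merit of virtual-queue methods is that they never solve this problem. They multiply once by $C$ and once by $C^{\mathsf T}$ per slot, which in a network is one exchange between neighbors. The question raised in [1], of how temporal variation limits regret and violation, should therefore be asked for algorithms with this budget.

For a single static problem, the number of matrix–vector products needed is well understood [15], [16]. In particular, Chebyshev acceleration removes poor conditioning, but each of its steps takes a number of products proportional to the condition number [17]. Per-slot budgets have recently been analyzed for linear minimization oracles and static regret [18], [19]. We know of no such characterization for tracking time-varying constraints.

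In this paper we determine the optimal tradeoff up to logarithmic factors, in the setting and range stated in the abstract (Theorem 4). The result has three parts.

- A multiresolution virtual queue attains regret $\delta T+V_f+2$ and violation $1+\widetilde{\mathcal O}(1/(\rho K\delta))$ when each slot has a feasible point at depth $\rho>0$ in the action set (Theorem 1). That point need not be strictly feasible, so equality constraints are allowed. Thus a polylogarithmic factor replaces the dependence on conditioning, even for $K=1$.
- A pipelined block method needs no interior point. For a fixed cost and $K=1$, it has regret at most $2$ and violation $\mathcal O(T^{1/3}\log T)$ (Theorem 2).
- In high dimension, no randomized algorithm improves on the better of the two by more than logarithmic factors (Theorem 3).

We use several known tools: exponential Lyapunov functions [11], [20], Blackwell's squared-distance argument [21], accelerated gradient methods [22], [23], and the exchange of objective and constraint found in level-set methods [24]. The lower bound builds on the chain constructions of [15], [16], on pointer chasing [25], and on the use of rotational invariance against randomized matrix queries [26]. The main new algorithmic idea is to solve logarithmically many regularized versions of one backlog-clearing problem in the background, each at its own pace, and to steer with their outdated solutions.

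Section II formulates the problem and presents the algorithms. Section III proves the upper and lower bounds. Section IV specializes the algorithms to data center networks, and Section V concludes.

## II. Problem Formulation and Virtual-Queue-Based Online Algorithms

### A. Problem Formulation

Norms of vectors are Euclidean, $\mathbb B$ is the unit ball, and $\preceq$ and $[\cdot]^+$ act entrywise. In slot $t=0,\dots,T-1$, where $T\ge2$, the agent chooses $x_t\in\mathbb X\subset\mathbb R^n$. It then receives a cost function $f_t$ and a vector $d_t\in\mathbb R^m$. Put $g_t(x)=Cx+d_t$ and

$$x_t^*\in\arg\min_{x\in\mathbb X}\{f_t(x)\mid g_t(x)\preceq0\},\qquad f_t^*=f_t(x_t^*).$$

The performance measures are

$$\mathtt{Reg}(t)=\sum_{s<t}\big(f_s(x_s)-f_s^*\big),\qquad \mathtt{Vio}(t)=\Big\|\Big[\sum_{s<t}g_s(x_s)\Big]^+\Big\|.$$

The variation of the costs is $V_f=\sum_{t=0}^{T-2}\max_{x\in\mathbb X}|f_{t+1}(x)-f_t(x)|$.

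*Assumption 1:* $\mathbb X$ is compact and convex with diameter at most $1$. Each $f_t:\mathbb X\to[0,1]$ is convex and continuous. The spectral norm of $C$ is at most $1$.

*Assumption 2 (depth $\rho\ge0$):* For every $t$ there is a point $x_t^\circ$ with $g_t(x_t^\circ)\preceq0$ and $x_t^\circ+\rho\mathbb B\subset\mathbb X$.

The numerical bounds in Assumption 1 only fix the units. For $\rho=0$, Assumption 2 says that each slot is feasible. The points $x_t^\circ$ are unknown to the agent. Nothing is assumed about the variation of the demands, the optima or the multipliers.

The agent knows $\mathbb X$, $T$ and $\rho$, and has access to $C$ only through products. A *round* is a product of $C$ with a chosen vector, followed by a product of $C^{\mathsf T}$ with a chosen vector. After receiving $(f_t,d_t)$, the agent may perform $K\ge1$ rounds. All other computation is free. The algorithms of [1], [6], [9] can be run with $K=1$.

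### B. Virtual-Queue-Based Algorithms

We use two standard guarantees.

*Fact 1:* Let $\psi:\mathbb R^n\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient.

1. On a nonempty compact convex set of diameter at most $1$, accelerated projected gradient descent has optimality gap at most $2\beta/(k+1)^2$ after $k\ge1$ gradient evaluations [22, Thm. 4.4].
2. If $\psi$ is $\mu$-strongly convex with unconstrained minimizer $e$, Nesterov's method started at $0$ has gap at most $\frac{\mu+\beta}2\|e\|^2\exp(-k\sqrt{\mu/\beta})$ after $k$ gradient evaluations [23, Thm. 3.18].

The first algorithm requires $\rho>0$ and has a parameter $\delta\in(0,1]$. Set

$$L=\lceil\log_2(KT)\rceil+1,\quad h=20L^2,\quad A=200Lh,\quad \varepsilon=\delta\rho,\quad \Delta=\Big(\frac{12AL}{\varepsilon}\Big)^2,\quad \theta=\frac1{4^L\Delta}.$$

There are $L$ *levels* $j=0,\dots,L-1$. Level $j$ has resolution $\omega_j=2^{-j}$ and period $\ell_j=h2^j$. For $Q\in\mathbb R^m$, define

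$$P_j(Q)=\min_{e\in\mathbb R^n}\Big\{\tfrac12\omega_j^2\|e\|^2+\tfrac12\big\|[Q-Ce]^+\big\|^2\Big\}.\tag{1}$$

Let $e_j(Q)$ be the minimizer, and put

$$\varphi_j(Q)=\exp\big(P_j(Q)/\Delta\big),\qquad w_j(Q)=\varphi_j(Q)\,e_j(Q).$$

The vector $-e_j(Q)$ is a correction to the past actions that would clear part of the backlog $Q$. Higher levels allow longer corrections, so they reach directions in which $C$ acts weakly. They take about $2^j$ times longer to compute, but their potentials also respond about $2^j$ times more slowly to the actions.

Each slot is divided into $K$ *ticks*, with one round per tick.

---

**Algorithm 1: Multiresolution Virtual Queue**

Choose any $x_0\in\mathbb X$. Set $Q_0=0$ and $\hat w_j=0$ for all $j$. After receiving $(f_t,d_t)$, do the following for $i=tK,\dots,tK+K-1$.

1. For each $j$ such that $\ell_j$ divides $i$: if $i>0$, take the output $(\hat e,\hat P)$ of solver $j$ and set $\hat w_j=\exp(\hat P/\Delta)\hat e$. Then restart solver $j$ on problem (1) with $Q=Q_i$.
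2. Compute
$$z_i\in\arg\min_{z\in\mathbb X}\Big\{f_t(z)+\theta\Big(\sum_j\hat w_j\Big)^{\mathsf T}z\Big\}.\tag{2}$$
3. Set $Q_{i+1}=Q_i+g_t(z_i)$.
4. Give the round of this tick to solver $i\bmod L$.

Let $x_{t+1}$ be the average of these $K$ points $z_i$.

---

Solver $j$ receives $\ell_j/L=20L2^j$ rounds per period. It uses all but the last to run the method of Fact 1-(2), which returns $\hat e$. The last round computes the objective value $\hat P$ of (1) at $\hat e$.

The queue is stored as two running sums, one of the points $z_i$ and one of the demands. Step 3 therefore needs no product, and a gradient of the objective in (1) takes exactly one round.

The second algorithm has a block length $B$ with $BK\ge2M$, where $M=\lceil\log_2T\rceil+1$. Block $b$ consists of slots $bB,\dots,bB+B-1$. Let $\bar d_b$ be its average demand and $f^{(b)}$ its last cost function.

---

**Algorithm 2: Pipelined Block Virtual Queue**

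Set $Q_0=0$. Play any $x_0\in\mathbb X$, and play a minimizer of $f_0$ over $\mathbb X$ in the other slots of blocks $0$ and $1$. For $b=0,1,\dots$, do the following during block $b+1$.

1. To *test* a value $c$, run $\lfloor BK/M\rfloor-1$ steps of the method of Fact 1-(1) on
$$\psi_b(z)=\tfrac12\big\|[Q_b+B(Cz+\bar d_b)]^+\big\|^2\quad\text{over }\{z\in\mathbb X:f^{(b)}(z)\le c\}.$$
The test succeeds if this set is nonempty and the output satisfies $\psi_b(z)\le\frac12\|Q_b\|^2+8M^2/K^2$. Checking this takes one more round.
2. Test $c=1$. Then bisect $[0,1]$ a total of $M-1$ times, keeping the lower half after a success and the upper half after a failure.
3. Let $z_b$ be the output of the last successful test, and set $Q_{b+1}=[Q_b+B(Cz_b+\bar d_b)]^+$.

Play $z_b$ throughout block $b+2$.

---

## III. Performance Analysis

Assumptions 1 and 2 hold throughout this section. We have not optimized constants or powers of logarithms.

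### A. Upper Bounds

We first account for the fact that the data arrive one slot late.

*Lemma 1:* For any actions in $\mathbb X$ and $1\le t\le T$,

$$\mathtt{Reg}(t)\le1+V_f+\sum_{s<t-1}\big(f_s(x_{s+1})-f_s^*\big),\qquad \mathtt{Vio}(t)\le1+\Big\|\Big[\sum_{s<t-1}g_s(x_{s+1})\Big]^+\Big\|.$$

*Proof:* For the regret, replace each $f_{s+1}(x_{s+1})$ by $f_s(x_{s+1})$, at a total cost of at most $V_f$, and use $f_0(x_0)-f_{t-1}^*\le1$. For the violation,

$$\sum_{s<t}g_s(x_s)=\sum_{s<t-1}g_s(x_{s+1})+Cx_0+d_{t-1},$$

and $Cx_0+d_{t-1}\preceq C(x_0-x_{t-1}^*)$, a vector of norm at most $1$. ∎

In particular, with unlimited products the rule $x_{t+1}=x_t^*$ has regret at most $1+V_f$ and violation at most $1$.

We now analyze Algorithm 1, starting with the basic properties of (1).

*Lemma 2:* The following hold for every $Q\in\mathbb R^m$.

1. If $Q'\preceq Q+Cv$, $e=e_j(Q)$ and $e'=e_j(Q')$, then
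$$P_j(Q')-P_j(Q)\le\omega_j^2\,e'^{\mathsf T}v-\tfrac12\omega_j^2\|e'-e\|^2.$$
2. $e_j(Q)^{\mathsf T}e_k(Q)\ge0$ for all $j,k$.
3. $P_j(Q)-P_{j+1}(Q)\le\frac32\omega_j^2\|e_j(Q)\|^2$.
4. $\|[Q]^+\|\le2\sqrt{P_0(Q)}$. If $Q\preceq Cv$, then $P_j(Q)\le\frac12\omega_j^2\|v\|^2$ and $\|e_j(Q)\|\le\|v\|$.

*Proof:* See Appendix A. ∎

It follows that a large weight at any level forces a large total steering vector.

*Lemma 3:* If $Q\preceq Cv$ with $\|v\|\le KT$, then

$$\max_j2^j\varphi_j(Q)\le2^L+\frac2{\sqrt\Delta}\Big\|\sum_jw_j(Q)\Big\|.$$

*Proof:* Let $j$ attain the maximum. If $j=L-1$, then Lemma 2-(4) and $KT\le2^{L-1}$ give $P_j\le\frac12$, so $2^j\varphi_j\le2^L$.

Otherwise $\varphi_j\ge2\varphi_{j+1}$, that is, $P_j-P_{j+1}\ge\Delta\ln2$. Lemma 2-(3) gives $\omega_j\|e_j\|\ge\sqrt\Delta/2$, and hence $\|w_j\|\ge2^j\varphi_j\sqrt\Delta/2$. By Lemma 2-(2), $\|\sum_kw_k\|\ge\|w_j\|$. ∎

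The steering vector of a level can change abruptly, because slack in the constraints can drain the queue quickly. The next lemma shows that any such change is paid for by a drop in the weight.

*Lemma 4:* Suppose $P_j(Q)\le4L\Delta$ and $Q'\preceq Q+Cv$ with $\|v\|\le\ell_j$. Then $\varphi_j(Q')\le2\varphi_j(Q)$, and

$$4^j\Delta\big(\varphi_j(Q')-\varphi_j(Q)\big)+4\ell_j\|w_j(Q')-w_j(Q)\|\le w_j(Q)^{\mathsf T}v+A\ell_j2^j\varphi_j(Q).\tag{3}$$

*Proof:* See Appendix B. ∎

*Lemma 5:* Suppose solver $j$ is started on a queue $Q$ with $P_j(Q)\le4L\Delta$ and $Q\preceq Cv$, where $\|v\|\le KT$. Then the resulting vector satisfies $\|\hat w_j-w_j(Q)\|\le1$.

*Proof:* Apply Fact 1-(2) with $\mu=\omega_j^2$, $\beta=2$ and $\|e_j\|\le2^{L-1}$. This gives

$$0\le\hat P-P_j\le4^L\exp\big(-(20L-1)/\sqrt2\big)\le\exp(-12L).$$

By strong convexity, $\|\hat e-e_j\|\le2^L\exp(-6L)$. Also $1\le\exp(\hat P/\Delta)/\varphi_j\le1+2\exp(-12L)$ and $\varphi_j\le\exp(4L)$. Therefore

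$$\|\hat w_j-w_j\|\le\exp(4L)\big(2^{L+1}\exp(-6L)+2^L\exp(-12L)\big)\le1.\qquad∎$$

For a tick $i$ of slot $t$, define

$$u_i=(1-\delta)x_t^*+\delta x_t^\circ,\qquad v_i=z_i-u_i.$$

Since $u_i\in\mathbb X$ and $g_t(u_i)\preceq0$,

$$\|v_i\|\le1,\qquad Q_{i+1}\preceq Q_i+Cv_i.\tag{4}$$

In particular, every $Q_i$ is dominated by $Cv$ for some $v$ with $\|v\|\le KT$. Write $\varphi_{j,i}=\varphi_j(Q_i)$ and $w_{j,i}=w_j(Q_i)$. Let $\hat w_{j,i}$ be the value of $\hat w_j$ used in (2) at tick $i$.

*Lemma 6:* Suppose $P_j(Q_i)\le4L\Delta$ for all $i<I$. Then

$$4^j\Delta(\varphi_{j,I}-1)+\sum_{i<I}\|\hat w_{j,i}-w_{j,i}\|\le\sum_{i<I}\hat w_{j,i}^{\mathsf T}v_i+2I+3Ah4^j+6A\sum_{i<I}2^j\varphi_{j,i}.\tag{5}$$

*Proof:* We drop the subscript $j$. Let $i_k=\min\{k\ell,I\}$, and consider the periods $k\ge0$ with $i_k<I$. Put $D_{-1}=0$ and

$$D_k=\max_{i_k\le i\le i_{k+1}}\|w_i-w_{i_k}\|.$$

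Let $i'$ attain this maximum. By (4), we can apply (3) from $i_k$ to $i'$ and, if $i'<i_{k+1}$, again from $i'$ to $i_{k+1}$. In the second application, discard the norm term, replace $w_{i'}$ by $w_{i_k}$ at a cost of at most $\ell D_k$, and use $\varphi_{i'}\le2\varphi_{i_k}$. Adding the two gives

$$4^j\Delta(\varphi_{i_{k+1}}-\varphi_{i_k})+3\ell D_k\le\sum_{i_k\le i<i_{k+1}}w_{i_k}^{\mathsf T}v_i+3A\ell2^j\varphi_{i_k}.\tag{6}$$

In period $0$ we have $\hat w_i=0=w_0$. In period $k\ge1$, Lemma 5 places $\hat w_i$ within distance $1$ of $w_{i_{k-1}}$. Hence, for $i_k\le i<i_{k+1}$,

$$w_{i_k}^{\mathsf T}v_i\le\hat w_i^{\mathsf T}v_i+D_{k-1}+1,\qquad\|\hat w_i-w_i\|\le D_{k-1}+D_k+1.$$

Summed over all ticks, these errors are at most $3\ell\sum_kD_k+2I$.

For $k\ge1$, Lemma 4 gives $\varphi_{i_k}\le2\varphi_i$ for each of the $\ell$ ticks $i$ of period $k-1$. Since $\varphi_0=1$, we obtain $\ell\sum_k\varphi_{i_k}\le\ell+2\sum_{i<I}\varphi_i$. Summing (6) over $k$ now yields (5). ∎

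*Theorem 1 (Multiresolution Virtual Queue):* Let $\rho>0$ and $\delta\in(0,1]$. For all $t\le T$, Algorithm 1 satisfies

$$\mathtt{Reg}(t)\le\delta t+V_f+2,\qquad\mathtt{Vio}(t)\le1+\frac{2\cdot10^5\,L^{9/2}}{\rho K\delta}.$$

*Proof:* Put $W_i=\sum_jw_{j,i}$ and $\hat W_i=\sum_j\hat w_{j,i}$. For a tick $i$ of slot $t$, let $r_i=f_t(z_i)-f_t^*$.

For every $y\in\mathbb B$, the point $u_i+\varepsilon y=(1-\delta)x_t^*+\delta(x_t^\circ+\rho y)$ lies in $\mathbb X$ and has cost at most $f_t^*+\delta$. Choose $y$ opposite to $\hat W_i$ and compare this point with $z_i$ in (2). This gives

$$r_i+\theta\big(\hat W_i^{\mathsf T}v_i+\varepsilon\|\hat W_i\|\big)\le\delta.\tag{7}$$

We prove by induction that $P_j(Q_I)\le4L\Delta$ for all $j$ and all $I\le KT$. The case $I=0$ is clear. Assume the claim for all $i<I$. Sum (5) over $j$ and apply Lemma 3, recalling that $12AL/\sqrt\Delta=\varepsilon$:

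$$\Delta\sum_j4^j(\varphi_{j,I}-1)+\sum_{i<I}\|\hat W_i-W_i\|\le\sum_{i<I}\big(\hat W_i^{\mathsf T}v_i+\varepsilon\|W_i\|\big)+2LI+Ah4^L+6AL2^LI.$$

Since $I\le2^{L-1}$, the last three terms total at most $4^L(L+Ah+3AL)\le4^L\Delta=1/\theta$. Since $\varepsilon\le1$, we also have $\varepsilon\|W_i\|\le\varepsilon\|\hat W_i\|+\|\hat W_i-W_i\|$. Multiplying by $\theta$ and using (7) gives

$$\sum_{i<I}r_i+4^{-L}\sum_j4^j(\varphi_{j,I}-1)\le\delta I+1.\tag{8}$$

Every $r_i$ is at least $-1$, and every $\varphi_{j,I}$ is at least $1$. Thus $\varphi_{j,I}\le1+4^L(2I+1)\le\exp(4L)$, which completes the induction.

Now take $I=K(t-1)$. By convexity and (8),

$$\sum_{s<t-1}\big(f_s(x_{s+1})-f_s^*\big)\le\frac1K\sum_{i<I}r_i\le\delta t+1.$$

Moreover $\sum_{s<t-1}g_s(x_{s+1})=Q_I/K$. By Lemma 2-(4),

$$\|[Q_I]^+\|\le4\sqrt{L\Delta}=192000\,L^{9/2}/\varepsilon.$$

Lemma 1 gives both claims. ∎

*Theorem 2 (Pipelined Block Virtual Queue):* Let $\rho\ge0$ and $BK\ge2M$. For all $t\le T$, Algorithm 2 satisfies

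$$\mathtt{Reg}(t)\le2+7BV_f,\qquad\mathtt{Vio}(t)\le2B+\frac{4M}K\sqrt{\frac TB}.$$

*Proof:* The $M$ tests of a block use at most $BK$ rounds. Let $\bar x_b$ be the average of $x_s^*$ over block $b$. Then $C\bar x_b+\bar d_b\preceq0$, so $\psi_b(\bar x_b)\le\frac12\|Q_b\|^2$.

The gradient of $\psi_b$ is $B^2$-Lipschitz, and $\lfloor BK/M\rfloor\ge BK/(2M)$. By Fact 1-(1), every test with $c\ge f^{(b)}(\bar x_b)$ succeeds. The lower end of the bisection interval therefore never exceeds $f^{(b)}(\bar x_b)$. Consequently

$$f^{(b)}(z_b)\le f^{(b)}(\bar x_b)+1/T,\qquad\|Q_b\|^2\le16M^2b/K^2.\tag{9}$$

Let $\nu_b$ be the variation of the costs within blocks $b,b+1,b+2$, so that $\sum_b\nu_b\le3V_f$. By (9) and convexity, each slot $s$ of block $b+2$ satisfies

$$f_s(x_s)\le\frac1B\sum_{r\in\text{block }b}f_r^*+\nu_b+\frac1T.\tag{10}$$

In the first two blocks we use a cruder comparison. For every slot $r$, we have $f_s(x_s)\le f_r^*+2V_f$ when $1\le s<2B$, and $f_0(x_0)\le f_r^*+1$. We also have $\|[Cx_s+d_r]^+\|\le1$ for all $s,r$. These bounds settle the case $t\le2B$.

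Otherwise write $t=(b+2+\alpha)B$ with an integer $b\ge0$ and $\alpha\in(0,1]$. Match each completed block $b'+2$ with block $b'$. Match the played part of block $b+2$ with the fraction $\alpha$ of every slot of block $b$. The unmatched fractions of the slots before $t$ have total weight $2B$, and we match them with the first $2B$ actions.

By (10) and the crude comparison, $\mathtt{Reg}(t)\le(3BV_f+1)+(4BV_f+1)$. The matched blocks contribute to $\sum_{s<t}g_s(x_s)$ the vector

$$\sum_{b'<b}B(Cz_{b'}+\bar d_{b'})+\alpha B(Cz_b+\bar d_b)\preceq(1-\alpha)Q_b+\alpha Q_{b+1}.$$

The positive part of the remaining contribution has norm at most $2B$. The violation bound follows from (9). ∎

### B. Lower Bound

Let $\mathcal I(T,V,\rho)$ be the class of instances, of any dimensions, that satisfy Assumptions 1 and 2 and have $V_f\le V$. Define

$$\Psi=1+\min\Big\{\frac T{\rho KR},\ \Big(\frac T{K^2}\Big)^{1/3}+\frac1K\sqrt{\frac{TV}R}\Big\}.\tag{11}$$

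The first entry of the minimum is $+\infty$ if $\rho R=0$, and the square root is $0$ if $V=0$.

*Theorem 3 (Lower Bound):* There is an absolute constant $c>0$ with the following property. Let $\rho\in[0,1/4]$ and $0\le V\le R\le T/10$. Suppose a randomized algorithm uses $K$ rounds per slot and has $\mathbb E\,\mathtt{Reg}(T)\le R$ on every instance in $\mathcal I(T,V,\rho)$. Then on some instance in this class, of dimension polynomial in $KT$,

$$\max_{t\le T}\mathbb E\,\mathtt{Vio}(t)\ge c\Psi.$$

The construction presents a sequence of linear systems, each too long to be solved while its demand lasts. The algorithm must then serve each system late or leave a residual. Late service will be expensive, and the residuals of different systems are orthogonal.

*The instances.* Fix $\rho\in(0,1/4]$ and positive integers $B,N$ with $BN\le T$. A *phase* consists of $B$ consecutive slots, and an *episode* consists of $N$ consecutive phases. There are $E=\lfloor T/(BN)\rfloor$ episodes, so $EBN\ge T/2$. Put $r=2BK$, $H=r+1$ and $a=1/8$.

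For each phase $k$, the action has a scalar component $s_k$ and a vector component $z_k=(z_{k,0},\dots,z_{k,2H-1})$, whose layers lie in $\mathbb R^D$. Define

$$\mathbb X_0=\Big\{x:\|z_k\|\le s_k\text{ for all }k,\ \sum_ks_k\le a\Big\},\qquad\mathbb X=\mathbb X_0+\rho\mathbb B.$$

Every point of $\mathbb X$ has norm at most $\sqrt2a+\rho\le1/2$.

Draw independent Haar orthogonal matrices $O_{k,i}$ and independent uniform unit vectors $p_k$. Let $\chi_k(t)$ be the indicator that slot $t$ belongs to phase $k$. The constraints of slot $t$ are, for every $k$,

$$s_k=a\chi_k(t),\qquad z_{k,0}=\frac{a\chi_k(t)}{\sqrt{2H}}p_k,\qquad z_{k,i}-O_{k,i}z_{k,i-1}=0\quad(1\le i<2H).\tag{12}$$

Write (12) as $Gx=b_t$, where $\|G\|\le2$, and take $g_t(x)=\frac13(Gx-b_t,\ b_t-Gx)$. Then $\|C\|\le1$ and

$$\Big\|\sum_{s<t}(Gx_s-b_s)\Big\|=3\,\mathtt{Vio}(t).\tag{13}$$

Let $p_{k,i}=O_{k,i}\cdots O_{k,1}p_k$. During phase $k$, the solution of (12) has $s_k=a$ and $z_{k,i}=ap_{k,i}/\sqrt{2H}$, with all other components zero. After the last episode the solution is $0$. These points lie in $\mathbb X_0$, so Assumption 2 holds. The costs, specified below, do not depend on the random data.

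The next lemma shows that one product advances knowledge of the solution by at most one layer.

*Lemma 7:* Let $O_1,\dots,O_{2r+1}$ be independent Haar orthogonal matrices on $\mathbb R^D$, and let $p$ be an independent uniform unit vector. A deterministic procedure makes $q<D$ adaptive queries. In each query it chooses one vector $u_i$ per matrix and receives either all $O_iu_i$ or all $O_i^{\mathsf T}u_i$, according to a fixed schedule. It is shown $p$ after a fixed number of queries. Suppose that, after $r$ further queries, it outputs $y$ with $\|y\|\le1$. Then for every $i>r$,

$$\mathbb E\,|y^{\mathsf T}O_i\cdots O_1p|\le(r+2)\sqrt{q/(D-q)}.$$

*Proof:* See Appendix C. ∎

Take $q=2KT$. Choose $D$, polynomial in $KT$, so that $T\sqrt H(r+2)\sqrt{q/(D-q)}\le1/200$.

Write $s_k(t),z_k(t)$ for the components of $x_t$. The *late work* of an episode is $\Lambda=\sum\|z_k(t)\|$, where $k$ ranges over the phases of the episode and $t$ over the slots of that episode after phase $k$. Below, expectations include the random instance, and $\nu=\max_{t\le T}\mathbb E\,\mathtt{Vio}(t)$.

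*Lemma 8:* If $\nu\le\sqrt N/(1000K)$, then every episode has $\mathbb E\Lambda\ge NB/16$.

*Proof:* Let $\tau$ be the number of slots up to the end of the episode, and let $k$ be one of its phases. Put $Z_k=\sum_{t<\tau}z_k(t)$. Let $\eta_k$ be the norm of the part of $\sum_{t<\tau}(Gx_t-b_t)$ that belongs to the layers of phase $k$.

The inner products of these layer residuals with the vectors $p_{k,i}$ are

$$p_{k,0}^{\mathsf T}Z_{k,0}-\frac{aB}{\sqrt{2H}}\qquad\text{and}\qquad p_{k,i}^{\mathsf T}Z_{k,i}-p_{k,i-1}^{\mathsf T}Z_{k,i-1}\quad(i\ge1).$$

They telescope. By the Cauchy–Schwarz inequality, $p_{k,i}^{\mathsf T}Z_{k,i}\ge aB/\sqrt{2H}-\sqrt{2H}\eta_k$ for every $i$. Let $y_k$ be the unit vector whose layer $i$ is $p_{k,i}/\sqrt H$ for $i\ge H$ and zero otherwise. Then

$$y_k^{\mathsf T}Z_k\ge aB/\sqrt2-\sqrt2H\eta_k.\tag{14}$$

Condition on the algorithm's random seed and on the data of all other phases. Each product with $C$ or $C^{\mathsf T}$ can then be simulated by one query of Lemma 7. The vector $p_k$ first appears in the first slot of phase $k$. All actions up to the end of that phase are therefore determined within $r$ further products, and their sum has norm at most $T$.

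Apply Lemma 7 to each layer $i\ge H$ of this sum. By the choice of $D$, these actions contribute at most $1/200$ to $\mathbb E\,y_k^{\mathsf T}Z_k$. Each later action contributes at most $\|z_k(t)\|$.

Now sum (14) over the phases of the episode. By (13), $\sum_k\eta_k\le3\sqrt N\,\mathtt{Vio}(\tau)$. Since $H\le3BK$,

$$\mathbb E\Lambda\ge\frac{NB}{8\sqrt2}-\frac N{200}-9\sqrt2\,BK\sqrt N\,\nu\ge\frac{NB}{16}.\qquad∎$$

*Proof of Theorem 3:* We may assume $\rho>0$, because $\mathcal I(T,V,0)$ contains $\mathcal I(T,V,\rho')$ for arbitrarily small $\rho'>0$. It suffices to bound $\nu$ from below for a random instance. Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$, we can prove three separate bounds.

*1) The constant term.* Take $\mathbb X=[-\frac12,\frac12]$, zero costs, and $g_t(x)=(x-b,\,b-x)/\sqrt2$, where $b=\pm\frac14$ with equal probability. The action $x_0$ is independent of $b$, so $\mathbb E\,\mathtt{Vio}(1)\ge1/6$. We may therefore ignore any case below in which the desired bound is at most an absolute constant.

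*2) A fixed cost.* Use the construction with $f_t(x)=\operatorname{dist}(x,\mathbb X_0)/\rho$. This cost takes values in $[0,1]$, and $V_f=0$ and $f_t^*=0$. Regret is nonnegative in each slot, so some episode has expected regret at most $R/E\le2RNB/T$. Fix that episode.

For any $x\in\mathbb X$, comparison with its nearest point in $\mathbb X_0$ gives

$$\sum_k[\|z_k\|-s_k]^+\le\sqrt{2N}\,\rho f_t(x),$$

where the sum is over the $N$ phases of the episode.

The sum of $s_k(t)$ over the slots of the episode after phase $k$ is the difference between two cumulative residuals of the first equation in (12). By (13), its expectation is at most $6\nu$. Therefore

$$\mathbb E\Lambda\le6N\nu+\frac{2\sqrt{2N}\,\rho R}{T}NB.$$

Suppose $\sqrt N\le T/(100\rho R)$. If also $\nu\le B/200$, the right side is less than $NB/16$. Lemma 8 thus implies

$$\nu\ge\min\Big\{\frac B{200},\frac{\sqrt N}{1000K}\Big\}.$$

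Take $B=\lceil(T/K^2)^{1/3}\rceil$ and $N=\lfloor\min\{T/B,(T/(100\rho R))^2\}\rfloor$. The cases $T<K^2$ and $N=0$ are covered by part 1. In all other cases,

$$\nu=\Omega\Big(\min\Big\{\frac T{\rho KR},\Big(\frac T{K^2}\Big)^{1/3}\Big\}\Big).$$

*3) Varying costs.* Suppose $V>0$. Take

$$\gamma=\frac{33R}T,\qquad B=\Big\lceil\frac{33R}V\Big\rceil\le\frac{34R}V,\qquad N=\Big\lfloor\min\Big\{\frac TB,\frac1{(2\gamma\rho)^2}\Big\}\Big\rfloor.$$

Again the case $N=0$ is covered by part 1. Let $f_t(x)=\gamma\sum_k\|z_k\|$, where $k$ ranges over the completed phases of the current episode. After the last episode, let $f_t=0$.

On $\mathbb X$ we have $0\le f_t\le\gamma(a+\rho\sqrt N)\le1$, because $\gamma\le3.3$. Each term $\gamma\|z_k\|$ is at most $\gamma/2$, and it is switched on and off at most once. Hence $V_f\le\gamma EN\le\gamma T/B\le V$.

Here $f_t^*=0$, so the regret equals $\gamma$ times the total late work. If $\nu\le\sqrt N/(1000K)$, Lemma 8 would give $\mathbb E\,\mathtt{Reg}(T)\ge\gamma T/32>R$. Thus

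$$\nu>\frac{\sqrt N}{1000K}=\Omega\Big(\min\Big\{\frac T{\rho KR},\frac1K\sqrt{\frac{TV}R}\Big\}\Big).\qquad∎$$

### C. The Optimal Tradeoff

Consider the randomized algorithms that use $K$ rounds per slot and have $\mathbb E\,\mathtt{Reg}(T)\le R$ throughout $\mathcal I(T,V,\rho)$. Let $\mathtt{Vio}^*$ be the infimum, over these algorithms, of the worst value of $\max_{t\le T}\mathbb E\,\mathtt{Vio}(t)$ on that class.

*Theorem 4 (Optimal Tradeoff):* Let $K\ge1$, $V\ge0$, $\rho\in[0,1/4]$ and

$$14(1+V)(\lceil\log_2T\rceil+1)\le R\le T/10.$$

Then, with $\Psi$ as in (11) and absolute constants $c,c'>0$,

$$c\,\Psi\le\mathtt{Vio}^*\le c'\log^{9/2}(KT)\,\Psi.$$

The upper bound is attained by a deterministic algorithm whose regret is at most $R$ at every time $t\le T$.

*Proof:* The lower bound is Theorem 3. If the first entry of the minimum in (11) is the smaller one, apply Theorem 1 with $\delta=R/(2T)$. Otherwise apply Theorem 2 with

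$$B=\min\Big\{\Big\lfloor\frac{R-2}{7V}\Big\rfloor,\ \max\big\{2M,\lceil(T/K^2)^{1/3}\rceil\big\}\Big\},$$

where the first entry is $+\infty$ if $V=0$. That entry is at least $2M$ and at least $R/(28V)$. Hence $BK\ge2M$, the regret is at most $R$, and the violation is $\mathcal O(M\Psi)$. ∎

The lower limit on $R$ is necessary up to its logarithm and additive term. Indeed, on $\mathbb X=[0,1]$ without constraints, choose each cost at random between $(V/T)x$ and $(V/T)(1-x)$. For $V\le T$, this forces expected regret $V/2$.

*Remark 1:* The following table compares guarantees for $K=1$, a fixed cost, and arbitrary bounded feasible demands. Constants and logarithms are omitted.

| Method | Further assumption | Regret | Violation |
|---|---|---|---|
| Variation bounds of [1] | none | up to $T$ | up to $T$ |
| Drift-plus-penalty [8], [9] | Slater margin $\sigma$ | $1+\delta T$ | $1/(\delta\sigma)$ |
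| Drift-plus-penalty [8], [9] | none | $1+\delta T$ | $\sqrt{T/\delta}$ |
| Algorithm 1 | depth $\rho>0$ | $1+\delta T$ | $1/(\delta\rho)$ |
| Algorithm 2 | none | $1$ | $T^{1/3}$ |

The margin $\sigma$ is measured in the constraint space, while $\rho$ is measured in the action space. For equality constraints, the standard drift argument uses in place of $\sigma$ the product of $\rho$ and the least nonzero singular value of $C$. That singular value can be arbitrarily small, and it does not appear in Theorem 1.

*Remark 2:* In the hard instances, $x_t^*$ also minimizes $f_t$ over all of $\mathbb X$, so zero is an optimal multiplier in every slot. Assumptions on the size or variation of the multipliers therefore cannot circumvent Theorem 3. Parts 2 and 3 of the proof also remain valid if the agent sees $(f_t,d_t)$ and performs its $K$ rounds before choosing $x_t$. The growth of the violation is thus caused by the limited number of products. High dimension is essential, since $n$ products reveal $C$.

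*Remark 3:* Algorithm 1 can be run without knowing $T$ by restarting it on intervals of doubling length. Regret is additive over these intervals and violation is subadditive. The regret bound increases by $\mathcal O(\log t)$, and the violation bound by a factor $\mathcal O(\log t)$.

## IV. Data Center Resource Allocation

Consider a directed network of mapping nodes, relays and data centers. The action lists the transmission rate of each link and the processing rate of each data center, and $\mathbb X=\{x:0\preceq x\preceq\bar x\}$. Let $C$ be the incidence matrix between nodes and these activities, and let $d_t$ be the vector of new requests. Then $Cx+d_t$ is the net inflow of work at the nodes. The model of [1], [6] is the case of a complete bipartite network.

Suppose each node takes part in at most $\kappa$ activities. Each column of $C$ has at most two nonzero entries, equal to $\pm1$, so $\|C\|\le\sqrt{2\kappa}$. Suppose also that the convex costs take values in $[0,F]$. Rescaling Theorems 1 and 2 gives the following, where $V_f$ is measured in the original units.

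*Corollary 1:* Let $K=1$, and let the requests be arbitrary subject to feasibility in each slot.

1. Suppose each slot has a feasible schedule in which every rate is at least $\rho_0>0$ away from both of its limits. Then for every $\delta\in(0,1]$ and $t\le T$, Algorithm 1 achieves
$$\mathtt{Reg}(t)\le\delta Ft+V_f+2F,\qquad\mathtt{Vio}(t)=\mathcal O\Big(\frac{\sqrt\kappa\,\|\bar x\|^2\log^{9/2}T}{\delta\rho_0}\Big).$$
2. Suppose the cost does not vary. Then for $t\le T$, Algorithm 2 with $B=\max\{2M,\lceil T^{1/3}\rceil\}$ achieves
$$\mathtt{Reg}(t)\le2F,\qquad\mathtt{Vio}(t)=\mathcal O\big(\sqrt\kappa\,\|\bar x\|\,T^{1/3}\log T\big).$$

Neither bound depends on the spectral gap of the network or on how fast the requests change. The second needs no spare capacity.

For separable costs, Algorithm 1 retains most of the distributed structure of [1]. The update (2) splits across activities, and for quadratic costs it is a clipped linear formula. Each solver step is one exchange between activities and their end nodes. The only global operation is one scalar sum per level and period, which forms $\hat P$. Algorithm 2 needs more coordination, because it projects onto level sets of the total cost.

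## V. Conclusion

For a fixed constraint matrix and arbitrary feasible demands, we determined the dimension-free tradeoff between dynamic regret and Euclidean constraint violation under a per-slot budget of matrix–vector products. In the range of Theorem 4, the characterization is tight up to logarithms in the horizon, the budget, the regret, the cost variation and the depth of the feasible points. Conditioning has at most a polylogarithmic effect on the violation when interior feasible points exist. At constant regret with a fixed cost, one round per slot forces a violation of order $T^{1/3}$ in high dimension, and this rate is attainable up to a logarithm.

The constants in Theorem 1 are large, and we make no claim about numerical performance. The exact logarithmic factors, and the corresponding tradeoffs for time-varying matrices and nonlinear constraints, remain open.

## Appendix A: Proof of Lemma 2

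Let $\psi(e)=\frac12\|[Q-Ce]^+\|^2$ and $y_j=[Q-Ce_j]^+$. The optimality condition for (1) is

$$\omega_j^2e_j=C^{\mathsf T}y_j=-\nabla\psi(e_j).\tag{A1}$$

1) Drop the subscript $j$, and use primes for quantities at $Q'$. By (A1), $y'^{\mathsf T}Q'=\|y'\|^2+\omega^2\|e'\|^2$. Also $Q'\preceq y+C(e+v)$ and $y'\succeq0$. Hence

$$\begin{aligned}P(Q')&=y'^{\mathsf T}Q'-\tfrac12\|y'\|^2-\tfrac12\omega^2\|e'\|^2\\&\le y'^{\mathsf T}y-\tfrac12\|y'\|^2+\omega^2e'^{\mathsf T}(e+v)-\tfrac12\omega^2\|e'\|^2\\&\le P(Q)-\tfrac12\omega^2\|e'-e\|^2+\omega^2e'^{\mathsf T}v.\end{aligned}$$

2) Monotonicity of $\nabla\psi$ and (A1) give $(\omega_j^2e_j-\omega_k^2e_k)^{\mathsf T}(e_j-e_k)\le0$. Therefore

$$(\omega_j^2+\omega_k^2)\,e_j^{\mathsf T}e_k\ge\omega_j^2\|e_j\|^2+\omega_k^2\|e_k\|^2\ge0.$$

3) By convexity, $\psi(e)\ge\psi(e_j)-\omega_j^2e_j^{\mathsf T}(e-e_j)$. Add $\frac18\omega_j^2\|e\|^2$ to both sides and minimize over $e$. The right side is least at $e=4e_j$, so

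$$P_{j+1}\ge\psi(e_j)-\omega_j^2\|e_j\|^2=P_j-\tfrac32\omega_j^2\|e_j\|^2.$$

4) Since $Q\preceq y_0+Ce_0$, we have $\|[Q]^+\|\le\|y_0\|+\|e_0\|\le2\sqrt{P_0}$. If $Q\preceq Cv$, then taking $e=v$ in (1) gives $\frac12\omega_j^2\|e_j\|^2\le P_j\le\frac12\omega_j^2\|v\|^2$. ∎

## Appendix B: Proof of Lemma 4

Drop the subscript $j$, and use primes for quantities at $Q'$. Put $\Gamma=\sqrt{8L\Delta}$. The hypotheses give $\omega\|e\|\le\Gamma$ and $\omega\|v\|\le h$. The choice of $\Delta$ gives $h\le\Gamma$ and $8h\Gamma\le\Delta$. Define

$$\alpha=\omega\|e'-e\|,\qquad\xi=\omega^2e^{\mathsf T}v,\qquad\zeta=\frac{\xi+h^2}\Delta,\qquad q=\frac{\varphi'}\varphi.$$

Then $|\zeta|\le2h\Gamma/\Delta\le1/4$. By Lemma 2-(1),

$$P'-P\le\xi+\alpha h-\alpha^2/2\le\Delta\zeta-\alpha^2/4.$$

Thus $q\exp(\alpha^2/(4\Delta))\le\exp(\zeta)$. In particular $q\le2$, and

$$\mu:=\exp(\zeta)-q\ge\frac{q\alpha^2}{4\Delta}\ge0.\tag{B1}$$

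Using $\exp(\zeta)\le1+\zeta+\zeta^2$ and $\Delta\zeta^2\le32Lh^2$, we obtain

$$\Delta(q-1)\le\xi+h^2+32Lh^2-\Delta\mu.\tag{B2}$$

Next, $w'-w=\varphi'(e'-e)+(\varphi'-\varphi)e$, and $|q-1|\le2|\zeta|+\mu$. Hence

$$\frac{4h\omega\|w'-w\|}\varphi\le4hq\alpha+8h\Gamma|\zeta|+4h\Gamma\mu.\tag{B3}$$

By (B1), the first term on the right is at most $q\alpha^2/8+32qh^2\le\Delta\mu/2+64h^2$. The second is at most $128Lh^2$, and the third is at most $\Delta\mu/2$. Adding (B2) and (B3), and using $L\ge2$, gives

$$\Delta(q-1)+\frac{4h\omega\|w'-w\|}\varphi\le\xi+(65+160L)h^2\le\xi+Ah.$$

Multiplying by $\varphi/\omega^2=4^j\varphi$ yields (3). ∎

## Appendix C: Proof of Lemma 7

Put $p_0=p$, $p_i=O_ip_{i-1}$ and $\eta=\sqrt{q/(D-q)}$. Let $\Pi_{\mathcal S}$ denote orthogonal projection onto $\mathcal S$. Call a query *forward* if it applies the matrices $O_i$, and *backward* if it applies their transposes.

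Let $\mathcal F_l$ be the information available $l$ queries after $p$ is shown. At that time, let $\mathcal A_i^l$ be the span of all forward inputs to $O_i$ and all backward outputs from it. This subspace has dimension at most $q$, and the restriction of $O_i$ to it is known.

Given $\mathcal F_l$, the matrices are independent, and each $O_i$ is uniform among the orthogonal extensions of its known restriction. This follows by induction over the queries. Each query is determined by the earlier information. For a fixed $u$, conditioning a uniform extension on $O_iu$ or on $O_i^{\mathsf T}u$ leaves it uniform among the extensions of the enlarged restriction.

Define $\alpha_l=\mathbb E\|\Pi_{\mathcal A_{l+1}^l}p_l\|$ for $0\le l\le r$. We claim that every $i>l$ and every $\mathcal F_l$-measurable subspace $\mathcal S$ of dimension at most $q$ satisfy

$$\mathbb E\|\Pi_{\mathcal S}p_i\|\le\alpha_l+\eta.\tag{C1}$$

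To see this, condition on $\mathcal F_l$ and on all matrices except $O_{l+1}$. This fixes $p_l$. Split $p_l$ into its components in $\mathcal A_{l+1}^l$ and in the orthogonal complement. The first component contributes at most its own norm to $\|\Pi_{\mathcal S}p_i\|$. The image of the second under $O_i\cdots O_{l+1}$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $D-q$. Its projection onto $\mathcal S$ therefore has mean square at most $\eta^2$. This proves (C1).

Since $p$ is independent of $\mathcal A_1^0$, we have $\alpha_0\le\eta$. For $l<r$, consider query $l+1$.

- If it is forward, then $\mathcal A_{l+2}^{l+1}$ is $\mathcal F_l$-measurable. Applying (C1) with $i=l+1$ gives $\alpha_{l+1}\le\alpha_l+\eta$.
- If it is backward, then $\mathcal S=O_{l+2}\mathcal A_{l+2}^{l+1}$ is $\mathcal F_l$-measurable, and $\|\Pi_{\mathcal A_{l+2}^{l+1}}p_{l+1}\|=\|\Pi_{\mathcal S}p_{l+2}\|$. Applying (C1) with $i=l+2$ gives the same bound.

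Hence $\alpha_r\le(r+1)\eta$. Applying (C1) with $l=r$ and $\mathcal S=\operatorname{span}\{y\}$ completes the proof. ∎
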